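# On hypergeometric functions of a real matrix argument and Inverse Elliptical Wishart distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact distribution theory of real covariance matrices is written in terms of hypergeometric functions of a symmetric $p\times p$ matrix. Their Hermitian counterparts are determinants of classical functions, but no comparable formula has been available for the real Gauss function. We prove a matrix version of Cayley's product identity, which reduces this function, for arbitrary upper parameters, to $p\times p$ determinants of one-dimensional integrals. We deduce that Muirhead's differential system, of rank $2^p$, is generically a half-spin representation of an orthogonal system of rank $2p+2$. For $p\ge3$, systems of smaller rank cannot produce the function. We also compute the Taylor polynomial of degree $N$ exactly in $O(p^3N^2)$ operations. Finally, a companion stochastic representation yields the characteristic functions of the Inverse Wishart and Inverse Elliptical Wishart distributions.

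**Keywords:** Covariance matrices · Zonal polynomials · Cayley's identity · Spin group · Stochastic representation · Inverse Elliptical Wishart.

## 1 Introduction

Hypergeometric functions of a matrix argument have been a basic tool of multivariate statistics since the work of Herz [13] and James [15]. They give the law of the largest eigenvalue of a Wishart matrix, the power of classical tests and many normalizing constants [22]. For complex data, they are determinants of scalar hypergeometric functions [11, 19].

The real case is much less explicit. Reductions are known for half-integer parameters [16], for rank-one perturbations [21], and for eigenvalues of even multiplicity [4, 24]. In general, one sums zonal polynomials over partitions [20] or integrates a differential system of rank $2^p$ [12, 14].

The same obstacle appears in the study of Elliptical Wishart distributions by Ayadi, Bouchard and Pascal [1]. Their stochastic representation gives moments of every order. They leave open the characteristic functions of the Inverse Wishart and Inverse Elliptical Wishart distributions, the former being a Bessel function of a real matrix argument.

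This paper shows that a suitable *product of two* real functions is an average of a single complex function over a random rank-one perturbation. The contributions are:

- A matrix Cayley identity, together with a second identity that separates its two factors (Theorem 1). This is the central result.
- Determinantal formulas for the real Gauss and Kummer functions (Theorem 2).
- The generic monodromy of Muirhead's system, and a proof that no formula of the Hermitian type exists (Theorem 3 and Corollary 1).
- The two characteristic functions left open in [1] (Theorems 4 and 5, Corollary 2).
- An exact algorithm whose cost is polynomial in both the dimension and the degree (Proposition 1).

Sections 2 and 3 collect notations and known results. Section 4 proves the main formulas, and Section 5 treats the differential system. Section 6 is devoted to characteristic functions, Section 7 to computation, and Section 8 concludes.

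## 2 Preliminaries

### 2.1 Notations

The set of real symmetric $p\times p$ matrices is $\mathcal S_p$, and $x_1,\dots,x_p$ are the eigenvalues of $X\in\mathcal S_p$. We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the absolute value, and
$$P(u)=\det(uI-X),\qquad \Delta(u)=\prod_{i<j}(u_j-u_i),\qquad \theta f(X)=\tfrac{d}{dt}f(tX)\big|_{t=1}.$$
For a partition $\kappa=(k_1,\dots,k_p)$, let $(a)_\kappa=\prod_i(a-\frac{i-1}2)_{k_i}$ and let $C_\kappa$ be the zonal polynomial. The real Gauss function is
$${}_2F_1(a,b;c;X)=\sum_{k\ge0}\sum_{|\kappa|=k}\frac{(a)_\kappa(b)_\kappa}{(c)_\kappa}\frac{C_\kappa(X)}{k!},\qquad \|X\|<1.$$
Dropping one or both upper parameters gives the entire functions ${}_1F_1$ and ${}_0F_1$. The complex functions ${}_r\tilde F_1$ are defined likewise, with $\prod_i(a-i+1)_{k_i}$ and complex zonal polynomials [15].

### 2.2 Reminders on Dirichlet distributions

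Take nodes $d_0<\dots<d_N$ and $w\sim\mathrm{Dir}(\sigma_0,\dots,\sigma_N)$. Define $z_1<\dots<z_N$ by the following identity in $x$:
$$\frac{\prod_k(1-xz_k)}{\prod_j(1-xd_j)}=\sum_j\frac{w_j}{1-xd_j}.\tag{1}$$
The $z_k$ interlace the nodes and have the Dixon–Anderson density [8], [9, §4.2]
$$\frac{\Gamma(\sum_j\sigma_j)}{\prod_j\Gamma(\sigma_j)}\prod_{i<j}(d_j-d_i)^{1-\sigma_i-\sigma_j}\,\Delta(z)\prod_{k,j}|z_k-d_j|^{\sigma_j-1}.\tag{2}$$

For positive $b_j$, one has $E[(\sum_jw_jb_j)^{-\sum_j\sigma_j}]=\prod_jb_j^{-\sigma_j}$. Let $v\sim\mathrm{Dir}(\tau)$ be independent of $w$, with $\sum_i\tau_i=\sum_j\sigma_j$, and let $\mu_{ji}>0$. Applying this formula to $\sum_{i,j} w_j\mu_{ji}v_i$ in either variable gives
$$E\prod_i\Big(\sum_jw_j\mu_{ji}\Big)^{-\tau_i}=E\prod_j\Big(\sum_i\mu_{ji}v_i\Big)^{-\sigma_j}.\tag{3}$$

**Definition 1 (Rank-one contraction).** Let $c>p/2$ and $\alpha=c-p/2$. Let $\xi$ have density proportional to $(1-\xi^\top\xi)^{\alpha-1}$ on the unit ball of $\mathbb R^p$. We set
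$$D=I-\xi\xi^\top,\qquad U=D^{1/2}XD^{1/2}.$$

Clearly $\|U\|\le\|X\|$. By rotation invariance we may take $X$ diagonal. With $x_0=0$, the determinant lemma gives
$$\frac{\det(I-yU)}{\det(I-yX)}=\sum_{i=0}^p\frac{v_i}{1-yx_i},\qquad v=(1-\xi^\top\xi,\xi_1^2,\dots,\xi_p^2)\sim\mathrm{Dir}(\alpha,\tfrac12,\dots,\tfrac12).\tag{4}$$
Suppose that the $x_i$ are distinct and nonzero. Let $I_1,\dots,I_p$ be the bounded components of $\mathbb R\setminus\{0,x_1,\dots,x_p\}$, from left to right. By (2), the eigenvalues of $U$ have the following density on $\prod_kI_k$:
$$\frac{\Gamma(c)\,|\det X|^{\frac{p+1}2-c}}{\pi^{p/2}\Gamma(\alpha)}\,\Delta(u)\prod_k\omega(u_k),\qquad \omega(u)=\frac{|u|^{\alpha-1}}{\sqrt{|P(u)|}}.\tag{5}$$

## 3 Background: hypergeometric functions and inverse distributions

### 3.1 Complex argument

The determinantal formula of Khatri [19] and Gross and Richards [11] is
$${}_2\tilde F_1(a,b;c;U)=\frac{\det\big[u_k^{j-1}\,{}_2F_1(a-p+j,b-p+j;c-p+j;u_k)\big]_{k,j=1}^p}{\Delta(u)},\tag{6}$$
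and similarly for ${}_1\tilde F_1$ and ${}_0\tilde F_1$. If $y\in(0,1)^m$ has density proportional to $\Delta(y)^2\prod_ky_k^{b-m}(1-y_k)^{c-b-m}$, then [16]
$$E\prod_{k=1}^m\det(I-y_kU)^{-1}={}_2\tilde F_1(m,b;c;U).\tag{7}$$

### 3.2 Real argument

If $z\in(0,1)^m$ has density proportional to $|\Delta(z)|\prod_kz_k^{b-\frac{m+1}2}(1-z_k)^{c-b-\frac{m+1}2}$, then [16]
$$E\prod_{k=1}^m\det(I-z_kX)^{-1/2}={}_2F_1(\tfrac m2,b;c;X).\tag{8}$$
De Bruijn's formula turns (8) into a Pfaffian. Its order is $2a$ or $2a+1$, so it has no meaning for general $a$.

We also use Euler's transformation [22, §7.4]:
$${}_2F_1(a,b;c;X)=\det(I-X)^{c-a-b}\,{}_2F_1(c-a,c-b;c;X).\tag{9}$$
The Gauss function solves Muirhead's system [22, §7.5]: for $1\le i\le p$,
$$x_i(1-x_i)\partial_i^2F+\Big[c-\tfrac{p-1}2-\big(a+b+1-\tfrac{p-1}2\big)x_i\Big]\partial_iF+\sum_{j\ne i}\frac{x_i(1-x_i)\partial_iF-x_j(1-x_j)\partial_jF}{2(x_i-x_j)}=abF.\tag{10}$$
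Let $\Omega\subset\mathbb C^p$ be the set where the $x_i$ are distinct and differ from $0$ and $1$. The system expresses every derivative through the $2^p$ square-free derivatives, with rational coefficients regular on $\Omega$. Hence local solutions continue along every path in $\Omega$, and they form a space of dimension at most $2^p$.

### 3.3 Inverse Wishart distribution and its elliptical extension

One writes $S\sim\mathcal W^{-1}(n,\Sigma)$ when $S^{-1}\sim\mathcal W(n,\Sigma^{-1})$, with $n\ge p$. By [1, Theorem 1], an Inverse Elliptical Wishart matrix $S\sim\mathcal{EW}^{-1}(n,\Sigma,h_{np})$ satisfies
$$S\overset{(d)}=\mathcal Q^{-1}\Sigma^{1/2}V^{-1}\Sigma^{1/2}.\tag{11}$$
Here $V$ is a $\mathcal W(n,I)$ matrix divided by its trace. The variable $\mathcal Q$ is independent of $V$, with density proportional to $h_{np}(q)q^{np/2-1}$. The Inverse Wishart case is $\mathcal Q\sim\chi^2_{np}$. Its characteristic function is Herz's Bessel function of the second kind [13], an integral of dimension $p(p+1)/2$.

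## 4 Missing formulas for real hypergeometric functions

Put $s=c-a-b-\frac12$. Table 1 defines two real functions $F$ and $F^\sharp$, a complex function $G$, and a scalar function $g$. The limiting Bessel case is recorded because Corollary 3 uses it.

| Case | $F(X)$ | $F^\sharp(X)$ | $G(U)$ | $g(u)$ |
|---|---|---|---|---|
| Gauss | ${}_2F_1(a,b;c;X)$ | ${}_2F_1(c-a-\frac12,c-b-\frac12;c;X)$ | ${}_2\tilde F_1(2a,2b;2c-1;U)$ | $(1-u)^{-s}$ |
| Kummer | ${}_1F_1(a;c;X)$ | ${}_1F_1(c-a-\frac12;c;-X)$ | ${}_1\tilde F_1(2a;2c-1;2U)$ | $e^{-u}$ |
| Bessel | ${}_0F_1(c;X)$ | ${}_0F_1(c;X)$ | ${}_0\tilde F_1(2c-1;4U)$ | $1$ |

**Table 1:** The functions related by Theorem 1.

**Theorem 1 (Matrix Cayley identity).** *Let $a,b\in\mathbb C$, $c>p/2$ and $X\in\mathcal S_p$, with $\|X\|<1$ in the Gauss case. With $U$ as in Definition 1,*
$$F(X)\,F^\sharp(X)=E\big[\det g(U)\;G(U)\big],\tag{12}$$
$$\theta F(X)\,F^\sharp(X)=\tfrac12E\big[\det g(U)\;\theta G(U)\big].\tag{13}$$

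For $p=1$, (12) is the identity stated by Cayley and proved by Orr [2, Ch. X]. Our proof combines Dixon's transformation [8], in the form (3), with the superposition of ensembles of Forrester and Rains [10]. The case $e=1$ of the next lemma is the identity underlying their result.

**Lemma 1.** *Let $\zeta_1<\dots<\zeta_{2m+1}$, and let $e$ be either the constant $1$ or the sum of its $m$ arguments. Then*
$$\sum_{|J|=m}\Delta(\zeta_J)\Delta(\zeta_{J^c})\,e(\zeta_J)=2^m\Delta(\zeta_{\rm even})\Delta(\zeta_{\rm odd})\,e(\zeta_{\rm even}).$$

*Proof.* We have $\Delta(\zeta_J)e(\zeta_J)=\det[\zeta_j^k]_{k\in K,j\in J}$, where $K=\{0,\dots,m-1\}$ or $K=\{0,\dots,m-2,m\}$. Consider the determinant with rows $(\zeta_j^k)_j$ for $0\le k\le m$, followed by rows $((-1)^j\zeta_j^k)_j$ for $k\in K$. Its Laplace expansion along the last $m$ rows is the left side, up to a sign depending only on $m$.

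Now add to each of these rows the upper row with the same exponent. Only the even columns survive. The same expansion then gives the right side, with the same sign. ∎

*Proof of Theorem 1.* We begin with the Gauss case for $a=m/2$, where $m\ge1$ is an integer. Assume that $\lambda:=b-\frac{m+1}2>0$ and $s>1$. Write $\rho(z)=\det(I-zX)^{-1/2}$. Let $\varphi$ be a linear combination of $1$ and $\varphi_1(z)=\sum_{k=1}^m(1-z_k)^{-1}$. Integrating over increasing tuples in $(0,1)$, define
$$\begin{aligned}
\mathcal N(\varphi)&=\int\varphi(z)\,\Delta(z)\prod_{k=1}^mz_k^\lambda(1-z_k)^s\rho(z_k)\,dz,\\
\mathcal N'&=\int\Delta(z)\prod_{k=1}^{m+1}z_k^\lambda(1-z_k)^{s-1}\rho(z_k)\,dz,\\
\tilde{\mathcal N}_U(\varphi)&=\int\varphi(y)\,\Delta(y)^2\prod_{k=1}^m\frac{y_k^{2\lambda+1}(1-y_k)^{2s}}{\det(I-y_kU)}\,dy.
\end{aligned}$$
By (7)–(9), up to constants independent of $X$ and $U$,
$$\begin{gathered}\mathcal N(1)\propto F(X),\qquad\tilde{\mathcal N}_U(1)\propto G(U),\\ \mathcal N'\propto{}_2F_1(a+\tfrac12,b+\tfrac12;c;X)=\det(I-X)^{s-\frac12}F^\sharp(X).\end{gathered}\tag{14}$$

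**Step 1: superposition.** In $\mathcal N(\varphi)\mathcal N'$, merge the variables into one increasing sequence $t_1,\dots,t_{2m+1}$. Lemma 1 with $\zeta_j=(1-t_j)^{-1}$ gives
$$\sum_{|J|=m}\Delta(t_J)\Delta(t_{J^c})\varphi(t_J)\prod_{j\in J}(1-t_j)=2^m\Delta(y)\Delta(z)\varphi(y)\prod_k(1-y_k),$$
where $y=t_{\rm even}$ and $z=t_{\rm odd}$.

Integrate over $z$ using (2), with nodes $(0,y_1,\dots,y_m,1)$ and parameters $\sigma=(\lambda+1,1,\dots,1,s)$. For a constant $C$ independent of $X$ and $\varphi$, we get
$$\mathcal N(\varphi)\mathcal N'=C\int\varphi(y)\Delta(y)^2\prod_ky_k^{2\lambda+1}(1-y_k)^{2s}\rho(y_k)\;E\prod_{l=1}^{m+1}\rho(z_l)\,dy,$$
where $z$ now has density (2).

**Step 2: duality.** The parameters $\sigma$ sum to $c$, and so do those of $v$ in (4). Apply (3) with $\mu_{ji}=(1-d_jx_i)^{-1}$, and evaluate its two sides by (1) and (4):
$$\frac{E\prod_l\rho(z_l)}{\rho(1)\prod_k\rho(y_k)}=\frac{E\big[\det(I-U)^{-s}\prod_k\det(I-y_kU)^{-1}\big]}{\rho(1)^{2s}\prod_k\rho(y_k)^2}.$$
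When this is substituted in Step 1, all the factors $\rho(y_k)$ cancel:
$$\mathcal N(\varphi)\mathcal N'=C\det(I-X)^{s-\frac12}E\big[\det(I-U)^{-s}\tilde{\mathcal N}_U(\varphi)\big].\tag{15}$$
Taking $\varphi=1$, using (14) and normalizing at $X=0$ proves (12).

**Step 3: the derivative.** On $\prod_k\rho(z_k)$, the operator $\theta$ acts as $\sum_kz_k\partial_{z_k}$. Integrate by parts, noting that the weights vanish on the boundary. The same computation applies to $\tilde{\mathcal N}_U$. With $\gamma=\frac{m(m+1)}2+m(\lambda+s)$, the results are
$$\theta\mathcal N(1)=\mathcal N(s\varphi_1-\gamma),\qquad\theta\tilde{\mathcal N}_U(1)=2\,\tilde{\mathcal N}_U(s\varphi_1-\gamma).$$
Thus (15) with $\varphi=s\varphi_1-\gamma$ proves (13).

**Step 4: general parameters.** Replace $X$ by $tX$. Both sides of (12) and (13) are holomorphic for $|t|\,\|X\|<1$. Their Taylor coefficients are polynomial in $a$ and $b$. They are rational in $c$, since the moments of $v$ are, and have no pole for $c>p/2$.

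For each $a=m/2$, the coefficients agree on a nonempty open set of real $(b,c)$, hence for all $(b,c)$. As $m$ is arbitrary, they agree for all $a$.

Finally, replace $X$ by $X/b$ and let $b\to\infty$ in each coefficient. This gives the Kummer case. Doing the same with $a$ gives the Bessel case. ∎

### 4.1 Determinantal formulas

Let $\psi_j(u)$ be the scalar function obtained from $G$ by adding $j-p$ to every parameter. In the Gauss case,
$$\psi_j(u)={}_2F_1(2a-p+j,\,2b-p+j;\,2c-1-p+j;\,u).$$
With $I_k$ and $\omega$ as in (5), define the $p\times p$ matrices
$$A_{kj}(t)=\int_{I_k}u^{j-1}g(tu)\psi_j(tu)\,\omega(u)\,du,\qquad B_{kj}(t)=\int_{I_k}u^{j}g(tu)\psi_j'(tu)\,\omega(u)\,du.$$

**Theorem 2 (Determinantal formulas).** *In the setting of Theorem 1, suppose that the eigenvalues of $X$ are distinct and nonzero. Let $t\in\mathbb C$, with $|t|\,\|X\|<1$ in the Gauss case. Then*
$$F(tX)F^\sharp(tX)=\frac{\Gamma(c)\,|\det X|^{\frac{p+1}2-c}}{\pi^{p/2}\,\Gamma(c-\frac p2)}\det A(t).\tag{16}$$
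*Along any path in this domain that avoids the isolated zeros of $\det A$,*
$$F(tX)=\exp\Big(\frac12\int_0^t\operatorname{tr}\big(A(\tau)^{-1}B(\tau)\big)\,d\tau\Big).\tag{17}$$

*Proof.* By (6), $G(\tau U)=\det[u_k^{j-1}\psi_j(\tau u_k)]/\Delta(u)$. This Vandermonde factor cancels the one in (5), so we can integrate row by row. It follows that $E[\det g(tU)\,G(\tau U)]$ equals the constant in (16) times
$$\det\Big[\int_{I_k}u^{j-1}g(tu)\psi_j(\tau u)\,\omega(u)\,du\Big].$$
At $\tau=t$, (12) gives (16). By (13), the logarithmic derivative in $\tau$ at $\tau=t$ is $2\frac d{dt}\log F(tX)$. By Jacobi's formula, it is also $\operatorname{tr}(A(t)^{-1}B(t))$. ∎

Repeated or zero eigenvalues follow by continuity. Section 7 handles them directly.

## 5 Structure of Muirhead's system

The entries in (16) are integrals, whereas those in (6) are classical functions. This section shows that the difference cannot be removed.

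We consider the Gauss case with $c>p/2$. Call $(a,b,c)$ *generic* if
$$c,\ c-a-b\notin\mathbb Q,\qquad 2a,\ 2b,\ 2c-2a,\ 2c-2b,\ 2a-2b\notin\mathbb Z.$$

**Theorem 3 (Spin structure).** *Let $p\ge2$ and let $(a,b,c)$ be generic.*

1. *The analytic continuations of $F$ span the solution space of (10), which has dimension $2^p$.*
2. *Up to scalars, the identity component of the Zariski closure of the monodromy group is the image of $\mathrm{Spin}(2p+2,\mathbb C)$ in a half-spin representation.*
3. *The function $F$ is a pure spinor, that is, a highest weight vector for some Borel subgroup.*

*Proof.* The integrals in (16) are periods of an orthogonal local system of rank $2p+2$. Their determinant is a highest weight vector, whose weight is the sum of the two half-spin weights. The factorization $FF^\sharp$ splits this weight. Appendix A gives the full argument. ∎

Thus the group has dimension about $2p^2$, although it acts on a space of dimension $2^p$.

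**Corollary 1 (Minimal rank).** *Under the same assumptions, let $d=4$ if $p=2$, and $d=2p+2$ if $p\ge3$. Then $F$ lies in no field obtained from $\mathbb C(x_1,\dots,x_p)$ by finitely many finite algebraic extensions and Picard–Vessiot extensions of rank less than $d$.*

*Proof.* The simple Lie algebra $\mathfrak{so}(2p+2)$ has no nontrivial representation of dimension less than $d$, so it survives each extension. See Appendix A. ∎

Exponentials, primitives, and Gauss, Kummer or Bessel functions of quantities already constructed all lie in extensions of rank at most two. No formula such as (6) therefore exists for the generic real function, even when $p=2$. For $p\ge3$, the rank $2p+2$ of the integrals in Theorem 2 cannot be lowered.

## 6 Missing characteristic functions

### 6.1 Inverse Wishart distribution

An Inverse Wishart matrix has only finitely many moments, so the series argument of Section 4 does not apply to its characteristic function. The following identity in law takes the place of (12).

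**Theorem 4 (Stochastic representation).** *Let $S_1,S_2\sim\mathcal W^{-1}(n,I)$ be independent. Let $H$ be complex Wishart, with density proportional to $\det(H)^{n-p}e^{-\operatorname{tr}H}$. Let $D$ be independent of $H$ and as in Definition 1, with $c=\frac{n+1}2$. Then*
$$\frac{S_1+S_2}2\overset{(d)}=D^{-1/2}\operatorname{Re}(H^{-1})\,D^{-1/2}.$$

*Proof.* After a common Wishart factor is removed, the claim compares the singular values of a symmetric and an antisymmetric matrix. This comparison uses the factorization of Bornemann and La Croix [6] and Bornemann and Forrester [5]. See Appendix B. ∎

Let $\mathcal K_\nu(w)=2w^{\nu/2}K_\nu(2\sqrt w)$ for $w\notin(-\infty,0]$, where $K_\nu$ is the modified Bessel function. For $\operatorname{Re}w\ge0$ and $\nu>0$, it equals $\int_0^\infty h^{\nu-1}e^{-h-w/h}dh$.

**Theorem 5 (Characteristic function).** *Let $\Psi(Z)=E[e^{i\operatorname{tr}(ZS)}]$, where $S\sim\mathcal W^{-1}(n,\Sigma)$ and $Z\in\mathcal S_p$. Suppose that $Z\Sigma$ has distinct nonzero eigenvalues, of any signs. They cut $\mathbb R$ into $p+1$ intervals. Let $J_1,\dots,J_p$ be those that do not contain $0$, from left to right. For $t>0$,*
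$$\Psi(tZ)^2=\gamma_{n,p}\Big(\frac i{2t}\Big)^{\frac{p(p-1)}2}|\det Z\Sigma|^{\frac n2}\,\det\left[\int_{J_k}\frac{\mathcal K_{n+j-1}(-2itr)\,dr}{|r|^{\frac{n+1}2}\sqrt{|\det(rI-Z\Sigma)|}}\right]_{k,j=1}^p,\tag{18}$$
*where*
$$\gamma_{n,p}=\frac{\Gamma(\frac{n+1}2)}{\pi^{p/2}\,\Gamma(\frac{n-p+1}2)\prod_{j=1}^p\Gamma(n-p+j)}.$$
*The function $t\mapsto\Psi(tZ)$ extends holomorphically to $\operatorname{Re}t>0$, where (18) still holds. It is the unique holomorphic square root of the right side that tends to $1$ as $t\downarrow0$.*

*Proof.* Condition on $D$ in Theorem 4, evaluate the complex expectation as a determinant, and integrate with (5). The computation is in Appendix B. ∎

The remaining matrices $Z$ follow by continuity. For $p=1$, (18) reduces to Nicholson's classical integral for $K_\nu^2$.

### 6.2 Inverse Elliptical Wishart distribution

**Corollary 2.** *For every generator $h_{np}$, the characteristic function of $\mathcal{EW}^{-1}(n,\Sigma,h_{np})$ is $E[\Phi(Z/\mathcal Q)]$, where*
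$$\Phi(Z)=\lim_{\varepsilon\downarrow0}\frac{\Gamma(np/2)}{2\pi}\int_{\mathbb R}\frac{e^{1+iy-\varepsilon y^2}}{(1+iy)^{np/2}}\,\Psi\big(2(1+iy)Z\big)\,dy$$
*and $\Psi$ is the holomorphic extension in Theorem 5. For the Inverse $t$-Wishart distribution with parameter $\nu$, the characteristic function is simply $E[\Psi(\tau Z)]$, with $\tau\sim\chi^2_\nu/\nu$.*

*Proof.* The result follows from (11) and a scalar Laplace inversion, carried out in Appendix B. ∎

## 7 Exact computation

Write $F(tX)=\sum_kf_kt^k$ in any case of Table 1. By definition, $f_k$ is a sum over partitions of $k$. Algorithm 1 obtains it without partitions, eigenvalues or quadrature.

**Algorithm 1:** Taylor coefficients of $F(tX)$.

*Input:* the parameters, a degree $N$, and $P(u)=u^p+q_1u^{p-1}+\dots+q_p$.

1. Let $r_0,\dots,r_{p-1}$ be the canonical basis of $\mathbb R^p$. For $0\le l<N$, set
$$r_{l+p}=-\frac1{l+c}\sum_{i=1}^p\Big(l+c-\frac i2\Big)q_i\,r_{l+p-i}.$$
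2. Expand $g\psi_j=\sum_l\alpha_{jl}u^l$ and $g\psi_j'=\sum_l\beta_{jl}u^l$. Let $A_l$ and $B_l$ have $j$-th columns $\alpha_{jl}r_{l+j-1}$ and $\beta_{jl}r_{l+j}$.
3. For $0\le l<N$, set $Y_l=B_l-\sum_{i=1}^lA_iY_{l-i}$.
4. Set $f_0=1$ and $f_{k+1}=\frac1{2(k+1)}\sum_{l=0}^k\operatorname{tr}(Y_l)f_{k-l}$ for $0\le k<N$.

**Proposition 1.** *For every $X\in\mathcal S_p$, Algorithm 1 returns $f_0,\dots,f_N$ in $O(p^3N^2)$ arithmetic operations. It is valid for all complex parameters at which no denominator in the algorithm or in the series up to degree $N$ vanishes.*

*For $c>p/2$, absolute accuracy $\varepsilon$ on $F(X)$ is reached at a degree polynomial in $p$, $|a|$, $|b|$, $c$, $\log(1/\varepsilon)$ and $(1-\|X\|)^{-1}$. In the confluent cases, the last quantity is replaced by $\|X\|$.*

*Proof.* The algorithm is the series expansion of (17). See Appendix C. ∎

A density generator multiplies the term of degree $k$ by a scalar, so the algorithm also applies to elliptical moments.

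**Corollary 3 (Moments).** *Let $S\sim\mathcal{EW}^{-1}(n,\Sigma,h_{np})$, with $n>p+2k-1$ and $E[\mathcal Q^{-k}]<\infty$. Run Algorithm 1 in the Bessel case, with $c=\frac{p+1-n}2$ and $X=-\Sigma^{1/2}Z\Sigma^{1/2}$. Then*
$$E[\operatorname{tr}(ZS)^k]=k!\,\frac{\Gamma(np/2)}{\Gamma(np/2-k)}\,E[\mathcal Q^{-k}]\,f_k.$$

*Proof.* See Appendix C. ∎

For comparison, the Kronecker moment of order $k$ in [1] has $p^{2k}$ entries.

## 8 Conclusion and Perspectives

A product of two real hypergeometric functions is a rank-one average of a complex one. This gives determinantal formulas and a polynomial-cost algorithm, and identifies a spin group behind Muirhead's system. Its probabilistic counterpart gives the characteristic functions left open in [1].

Theorem 3 covers only the generic Gauss function. The groups for confluent and resonant parameters are not determined here. Proposition 1 counts exact operations, and its floating-point stability has not been studied. It would also be useful to know whether any such reduction exists for ${}_3F_2$.

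## Appendix A. Structure of Muirhead's system

The free-fermion solution of the XX chain with boundaries [3] suggested looking for a spin group, but it is not used below. Step 2 follows methods of Katz [17, 18]. Its Lie algebra argument is the orthogonal case of a theorem of Kostant [17, Ch. 1].

### Proof of Theorem 3

Fix a base point $0<x_1<\dots<x_p<1$, and let $\Pi=\pi_1(\Omega)$.

**Step 1: an orthogonal local system.** Let $\phi$ range over the solutions of the scalar Gauss equation satisfied by $\psi_1$. Its parameters are $(2a-p+1,2b-p+1;2c-p)$, so it is irreducible by genericity. The functions
$$W(u)\phi(u),\qquad W(u)=u^c(1-u)^{-s}\prod_i(1-x_i/u)^{-1/2},$$
form a rank-two local system $\mathcal L_x$ on $\mathbb C\setminus\{0,1,x_1,\dots,x_p\}$. Its local monodromy at each $x_i$ is $-I$. At $0$, $1$ and $\infty$, the eigenvalues are respectively
$$(-1)^pe^{\pm2\pi ic},\qquad e^{\pm2\pi is},\qquad -e^{\pm2\pi i(a-b)}.$$
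None of them equals $1$. The monodromy in $(x,u)$ lies in $SL_2$, so it preserves a symplectic form.

Let $\mathcal V$ be the first homology with coefficients in $\mathcal L_x$. The Euler characteristic gives $\dim\mathcal V=2p+2$. Since no local eigenvalue is $1$, compact and locally finite homology coincide. By Poincaré duality, the intersection form on $\mathcal V$ is nondegenerate. It is $\Pi$-invariant, and it is symmetric because it combines two alternating pairings. Thus $\Pi$ acts through $O(\mathcal V)$.

**Step 2: the closure of this action contains $SO(\mathcal V)$.** We use the following property of middle convolution [7, 18].

> Let $\mathcal L'$ be an irreducible rank-two local system on $\mathbb C$ minus $p+1$ points, with local monodromies $T_k$ and $T_\infty$. Suppose that none of the $T_k$, nor $-T_\infty$, has the eigenvalue $1$. Then $y\mapsto H_1(\mathcal L'\otimes(u-y)^{-1/2})$ is an irreducible local system. Its monodromy at the $k$-th point is conjugate to $\begin{pmatrix}-T_k&*\\0&I_{2p}\end{pmatrix}$.

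Apply this with $y=x_p$, keeping the other $x_i$ fixed. The generators at $x_1,\dots,x_{p-1}$ are unipotent. Those at $0$ and $1$ are conjugate to $\operatorname{diag}(\mu,\mu^{-1},1,\dots,1)$, where $\mu$ is not a root of unity. Each generator therefore generates a group with connected Zariski closure. Together they generate a dense subgroup of a connected irreducible group, whose Lie algebra $\mathfrak h\subset\mathfrak{so}(\mathcal V)$ contains $h=\operatorname{diag}(1,-1,0,\dots,0)$.

Let $e_\pm$ be the eigenvectors of $h$ for $\pm1$, and let $\mathcal V_0=\ker h$. The operator $\operatorname{ad}h$ grades $\mathfrak h=\mathfrak h_{-1}\oplus\mathfrak h_0\oplus\mathfrak h_1$, with $\mathfrak h_{\pm1}\subset e_\pm\wedge\mathcal V_0$. The line $\mathbb Ce_+$ is stable under $\mathfrak h_0\oplus\mathfrak h_1$. By irreducibility and the Poincaré–Birkhoff–Witt theorem, $\mathfrak h_{-1}$ generates $\mathcal V$ from $e_+$. Hence $\mathfrak h_{-1}e_+=\mathcal V_0$, that is, $\mathfrak h_{-1}=e_-\wedge\mathcal V_0$. Likewise $\mathfrak h_1=e_+\wedge\mathcal V_0$. These two spaces generate $\mathfrak{so}(\mathcal V)$.

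**Step 3: the product $FF^\sharp$.** Let $\delta_k\in\mathcal V$ be the interval $I_k$ carrying the section $W\psi_1$. The loop $e^{i\vartheta}x$, $0\le\vartheta\le2\pi$, multiplies every $\delta_k$ by $e^{2\pi ic}$. As $e^{4\pi ic}\ne1$, the $\delta_k$ span an isotropic subspace.

For a cycle $\delta$ carrying sections $W\phi$, put
$$\eta_j(\delta)=\int_\delta u^{j-p-2}\,W(u)\,\phi^{(j-1)}(u)\,du.$$
This is a holomorphic germ in $x$, and $\eta_j$ commutes with analytic continuation. Each $\psi_j$ is a nonzero multiple of $\psi_1^{(j-1)}$. Therefore (16) says that the map
$$\delta'_1\wedge\dots\wedge\delta'_p\longmapsto(\det X)^{\frac{p+1}2-c}\det[\eta_j(\delta'_k)]\tag{19}$$
sends $\delta_1\wedge\dots\wedge\delta_p$ to a nonzero multiple of $FF^\sharp$. In particular, the $\delta_k$ are linearly independent.

The map (19) is $\Pi$-equivariant on $\Lambda^p\mathcal V\otimes\epsilon$, where $\epsilon$ is the monodromy character of the prefactor. This representation is irreducible by Step 2. Hence (19) identifies it with the span of the continuations of $FF^\sharp$.

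Let $M$ and $M^\sharp$ be the spans of the continuations of $F$ and $F^\sharp$. Both have dimension at most $2^p$, by Section 3.2. The algebra $\mathcal R$ of germs that they generate is an integral domain. Let $\mathbf G$ be the Zariski closure of the image of $\Pi$ in
$$O(\mathcal V)\times GL(M)\times GL(M^\sharp)\times\mathbb C^\times,$$
the last coordinate being $\epsilon$. The kernel of $\operatorname{Sym}(M\oplus M^\sharp)\to\mathcal R$ is $\Pi$-stable, hence $\mathbf G$-stable. So $\mathbf G$ acts rationally on $\mathcal R$ by automorphisms, and (19) is $\mathbf G$-equivariant.

By Levi's theorem, the surjection $\operatorname{Lie}\mathbf G\to\mathfrak{so}(\mathcal V)$ splits. This gives a homomorphism $\mathrm{Spin}(\mathcal V)\to\mathbf G$. Since the $\delta_k$ span an isotropic $p$-plane, $FF^\sharp$ is a highest weight vector for a suitable Borel subgroup. Its weight is $(1,\dots,1,0)=\varpi_++\varpi_-$, where $\varpi_\pm$ are the two fundamental half-spin weights.

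**Step 4: the factors.** Suppose that a connected linear algebraic group acts rationally on a domain, and that a nonzero product is an eigenvector. Then each factor is an eigenvector. Indeed, the group is generated by copies of the additive and multiplicative groups. Along these, orbit maps are polynomials or Laurent polynomials in the parameter, and both their highest and their lowest degrees add under multiplication.

Consequently, $F$ and $F^\sharp$ are highest weight vectors. Their dominant weights sum to $\varpi_++\varpi_-$. If one weight were zero, the other vector would generate a space of dimension $\binom{2p+2}p>2^p$, which is impossible. So $F$ generates a half-spin representation, of dimension $2^p$. This must be all of $M$, and the whole solution space of (10).

**Step 5: only scalars remain.** Let $\mathbf N$ be the identity component of the kernel of $\mathbf G\to O(\mathcal V)$. By (19), $FF^\sharp$ is an eigenvector of $\mathbf N$, and by Step 4 so is $F$. The connected group $\mathrm{Spin}(\mathcal V)$ normalizes $\mathbf N$ and fixes its characters, so it preserves this eigenspace. Hence $\mathbf N$ acts on $M$ by scalars. Since $\operatorname{Lie}\mathbf G=\mathfrak{so}(\mathcal V)+\operatorname{Lie}\mathbf N$, the theorem follows. ∎

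### Proof of Corollary 1

We use Picard–Vessiot theory for integrable systems [23, Appendix D]. Algebraic steps may be enlarged to Galois extensions. The differential Galois group of (10) contains the monodromy group, so its Lie algebra contains $\mathfrak s=\mathfrak{so}(2p+2)$.

Each extension of the base field replaces the Galois group by a normal subgroup. The corresponding quotient is a quotient of the group of that extension, which is finite or a subgroup of $GL_r$ with $r<d$. If $\mathfrak s$ had a nonzero image in this quotient, Levi's theorem would give a nontrivial representation of $\mathfrak s$ of dimension $r$. No such representation exists.

So $\mathfrak s$ remains in the Lie algebra of the Galois group over the last field. It does not annihilate $F$, and therefore $F$ does not belong to that field. ∎

## Appendix B. Missing characteristic functions

### Proof of Theorem 4

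**Step 1: reduction.** For independent, orthogonally invariant, positive definite random matrices, write $R\circ R'=R^{1/2}R'R^{1/2}$. This operation is commutative in law, because both orders are invariant and have the same eigenvalues. It is associative in law, because $LR'L^\top\overset{(d)}=(LL^\top)\circ R'$ for every invertible $L$.

Let $T=S_1^{-1}+S_2^{-1}$, and write $S_1^{-1}=\frac12T^{1/2}(I+C)T^{1/2}$. By the Wishart–Beta decomposition [22, §3.3], $T\sim\mathcal W(2n,I)$ is independent of $C$. The symmetric matrix $C$ has density proportional to $\det(I-C^2)^{\alpha-1}$ on $\|C\|<1$, where $\alpha=\frac{n-p+1}2$. Moreover,
$$\tfrac12(S_1+S_2)=2\,[T\circ(I-C^2)]^{-1}.$$

Similarly, write $H=\frac12T^{1/2}(I+iN)T^{1/2}$, with $T=2\operatorname{Re}H$ and $N$ real antisymmetric. The Jacobian is proportional to $\det(T)^{(p-1)/2}$. So again $T\sim\mathcal W(2n,I)$, and it is independent of $N$. The density of $N$ is proportional to $\det(I+iN)^{n-p}$ on $\|N\|<1$. Since $\operatorname{Re}\,(I+iN)^{-1}=(I+N^2)^{-1}$,
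$$D^{-1/2}\operatorname{Re}(H^{-1})D^{-1/2}=2\,[D\circ(T\circ(I+N^2))]^{-1}.$$
It therefore suffices to show that $I-C^2$ and $D\circ(I+N^2)$ have the same eigenvalue law.

**Step 2: the symmetric side.** By [5, Theorem 2], the increasing singular values of an orthogonal ensemble with even weight $w$ have density proportional to
$$\Delta(\sigma_{\rm odd}^2)\,\Delta(\sigma_{\rm even}^2)\prod_{j\ \rm even}\sigma_j\prod_jw(\sigma_j).$$
Thus the eigenvalues $t_1<\dots<t_p$ of $C^2$ have density proportional to
$$\Delta(t_{\rm odd})\,\Delta(t_{\rm even})\prod_{j\ \rm odd}t_j^{-1/2}\prod_j(1-t_j)^{\alpha-1}.\tag{20}$$

**Step 3: the antisymmetric side.** Write $p=2m+\epsilon$ with $\epsilon\in\{0,1\}$. The matrix $-N^2$ has double eigenvalues $\tau_1<\dots<\tau_m$, and also a simple zero eigenvalue if $\epsilon=1$. By Weyl's integration formula, $\tau$ has density proportional to
$$\Delta(\tau)^2\prod_j\tau_j^{\epsilon-1/2}(1-\tau_j)^{2\alpha-1}.$$

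Apply (4) with $X=I+N^2$, and merge the Dirichlet weights of equal eigenvalues. The matrix $I-D\circ(I+N^2)$ retains each $\tau_j$ once. Its other eigenvalues $z$ have density (2), with parameter $1$ at each $\tau_j$, parameter $\alpha$ at the node $1$, and parameter $\frac12$ at the node $0$ if $\epsilon=1$. The joint density is therefore proportional to
$$\Delta(\tau)\Delta(z)\prod_j\tau_j^{(\epsilon-1)/2}(1-\tau_j)^{\alpha-1}\prod_kz_k^{-\epsilon/2}(1-z_k)^{\alpha-1}.$$
By interlacing, the odd positions are occupied by $\tau$ when $\epsilon=0$, and by $z$ when $\epsilon=1$. In both cases this density is (20). ∎

### Proof of Theorem 5

Let $X=\Sigma^{1/2}Z\Sigma^{1/2}$ and $R=D^{-1/2}XD^{-1/2}$. Since $\operatorname{Im}H^{-1}$ is antisymmetric, Theorem 4 gives
$$\Psi(tZ)^2=E\exp\big(2it\operatorname{tr}(RH^{-1})\big).$$

The unordered eigenvalues of $H$ have density
$$\frac{\Delta(h)^2\prod_lh_l^{n-p}e^{-h_l}}{\prod_{j=1}^pj!\,\Gamma(n-p+j)}.$$
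For diagonal matrices $w$ and $b$, and a Haar unitary matrix $O$, the Harish-Chandra–Itzykson–Zuber formula [11] reads
$$E\,e^{\operatorname{tr}(wObO^*)}=\prod_{j<p}j!\;\frac{\det[e^{w_kb_l}]}{\Delta(w)\Delta(b)}.$$
Take $w_k=-2itr_k$, where the $r_k$ are the eigenvalues of $R$, and take $b_l=-1/h_l$. Then $\Delta(b)=\Delta(h)\prod_lh_l^{1-p}$, and Andréief's identity yields
$$E\big[e^{2it\operatorname{tr}(RH^{-1})}\,\big|\,R\big]=\Big(\frac i{2t}\Big)^{\frac{p(p-1)}2}\frac{\det[\mathcal K_{n+j-1}(-2itr_k)]}{\Delta(r)\prod_j\Gamma(n-p+j)}.$$

Now $R^{-1}=D^{1/2}X^{-1}D^{1/2}$. Apply (5) to $X^{-1}$ and substitute $u=1/r$. The density of $r$ on $\prod_kJ_k$ is
$$\frac{\Gamma(\frac{n+1}2)\,|\det X|^{n/2}}{\pi^{p/2}\Gamma(\frac{n-p+1}2)}\,\Delta(r)\prod_k|r_k|^{-\frac{n+1}2}|P(r_k)|^{-1/2}.$$
Integrating row by row proves (18). The integrals converge absolutely, because $|\mathcal K_\nu|\le\Gamma(\nu)$ on the imaginary axis.

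Let $\Phi$ be the characteristic function of $\Sigma^{1/2}V^{-1}\Sigma^{1/2}$. By (11), for $t>0$,
$$\Psi(tZ)=\frac{(t/2)^{np/2}}{\Gamma(np/2)}\int_0^\infty e^{-tq/2}q^{np/2-1}\Phi(Z/q)\,dq.\tag{21}$$
As $\Phi$ is bounded, this is holomorphic for $\operatorname{Re}t>0$. So is the right side of (18): there $|\arg(-2itr)|<\pi$, and $\mathcal K_\nu(w)$ decays like a power of $w$ times $e^{-2\sqrt w}$. The identity theorem extends (18), and $\Psi(0)=1$ fixes the square root. ∎

### Proof of Corollary 2

By (11), the characteristic function is $E[\Phi(Z/\mathcal Q)]$, with $\Phi$ as in (21). At $t=2(1+iy)$, (21) gives the Fourier transform of the integrable function $e^{-q}q^{np/2-1}\Phi(Z/q)\mathbf 1_{q>0}$. This function is continuous at $q=1$. Fourier inversion with a Gaussian kernel at that point gives the stated formula.

For the $t$-generator, $\mathcal Q\overset{(d)}=\chi^2_{np}/\tau$, where $\tau\sim\chi^2_\nu/\nu$ is independent of the numerator. Conditioning on $\tau$ gives $E[\Psi(\tau Z)]$. ∎

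## Appendix C. Exact computation

### Proof of Proposition 1

First assume the hypotheses of Theorem 2. The function $u^{l+1}P(u)\omega(u)$ vanishes at both ends of each $I_k$. With $q_0=1$, its derivative is
$$\sum_{i=0}^p\Big(l+c-\frac i2\Big)q_i\,u^{l+p-i}\,\omega(u).$$
So the vectors $(\int_{I_k}u^l\omega\,du)_k$ satisfy the recurrence of step 1, and they equal $A(0)r_l$. Hence
$$A(0)^{-1}A(t)=\sum_lA_lt^l,\qquad A(0)^{-1}B(t)=\sum_lB_lt^l,\qquad A_0=I.$$
Step 3 therefore expands $A^{-1}B$, and step 4 is the derivative of (17).

The resulting identities are polynomial in $X$, $a$ and $b$, and rational in $c$. They thus extend as stated. Step 3 dominates the cost, with $O(N^2)$ matrix products.

It remains to bound the tail. Let $c>p/2$ and $|\kappa|=k\ge1$. For $i\le p$ and $j\ge0$, we have $c+j-\frac{i-1}2>j+\frac12$. Therefore
$$\frac{|(a)_\kappa|}{(c)_\kappa}\le\prod_{j=0}^{k-1}\Big(1+\frac{|a-c|}{j+1/2}\Big)^p\le(8k)^{p|a-c|}.$$
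We also have $|C_\kappa(X)|\le\|X\|^kC_\kappa(I)$, together with $\sum_\kappa C_\kappa(I)=p^k$ and $\sum_\kappa(c)_\kappa C_\kappa(I)=(pc)_k\le k!\,(8k)^{pc}$. In the Gauss, Kummer and Bessel cases, $|f_k|$ is thus at most
$$(8k)^{p(|a-c|+|b-c|+c)}\|X\|^k,\qquad(8k)^{p|a-c|}\frac{(p\|X\|)^k}{k!},\qquad\frac{(2p\|X\|)^k}{k!},$$
respectively. Summing over $k>N$ gives the last claim. ∎

### Proof of Corollary 3

For $S\sim\mathcal W^{-1}(n,\Sigma)$ and $|\kappa|=k$, one has [22, §7.2]
$$E[C_\kappa(ZS)]=\frac{(-1/2)^k\,C_\kappa(Z\Sigma)}{(\frac{p+1-n}2)_\kappa}.$$
Summing over $\kappa$ gives $E[\operatorname{tr}(ZS)^k]=2^{-k}k!\,f_k$. Because $n>p+2k-1$, every parameter-dependent factor in a denominator is negative. Proposition 1 therefore applies.

By (11), a general generator multiplies this moment by $E[\mathcal Q^{-k}]/E[(\chi^2_{np})^{-k}]$. The result follows from $E[(\chi^2_{np})^{-k}]=2^{-k}\Gamma(np/2-k)/\Gamma(np/2)$. ∎
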